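\documentclass[onefignum,onetabnum]{siamart190516}
\usepackage{amsfonts,amsmath,amssymb,algorithm,algorithmic,booktabs}
\newsiamremark{remark}{Remark}
\newcommand{\IT}{\mathrm{IT}}

\title{Tie-Breaking Can Decide the Convergence Rate of the Greedy Kaczmarz Method on Weighted Complete Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy Kaczmarz (GK) method of Li and Zhang is the maximal residual method with a particular rule for breaking ties. We show that, in exact arithmetic, the choice of this rule can change the number of iterations by an unbounded factor, even for almost every right-hand side. We work with the incidence matrix of the complete graph on $n$ vertices, with columns scaled by vertex weights whose largest ratio is $\kappa$. The standard analysis gives $O(n\kappa)$ iterations per digit. With ties broken uniformly at random, the expected number is $O(n\kappa^{1/2})$ for every right-hand side, $O(n\kappa^{1/3})$ for generic weights and almost every right-hand side, and $O(n)$ if the weights lie on two scales. For generic weights, the behavior of the GK rule depends on the parity of $n$. For even $n$ it asymptotically needs $O(n\kappa^{1/2})$ iterations per digit for almost every right-hand side. For every odd $n\ge5$ there are two-scale weights, with $\kappa$ arbitrarily large, for which it needs $\Omega(n\kappa)$ on a set of right-hand sides of positive measure, and of full measure when $n=5$.
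\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{sys}
Ax=b
\end{equation}
be a consistent linear system with $A\in\mathbb R^{m\times n}$. Each iteration of the Kaczmarz method \cite{Kaczmarz} projects onto one equation of \eqref{sys}, and its variants differ in how that equation is chosen. Strohmer and Vershynin \cite{SV} draw it at random. The maximal residual method, which goes back to \cite{Agmon,MS}, takes an equation with the largest absolute residual. Convergence rates for it were given by Griebel and Oswald \cite{GO}, by Nutini et al.\ \cite{Nutini}, who also obtained a multi-step bound, and by Haddock and Ma \cite{HM}. These bounds hold whichever of several tied rows is taken. The greedy randomized methods of Bai and Wu \cite{BW1,BW2} use instead the residuals divided by the row norms.

In 2020, Li and Zhang \cite{LZ} proposed a greedy Kaczmarz (GK) method with two stages. It forms the set $\mathcal R_k$ of all rows with the largest absolute residual, and then takes from $\mathcal R_k$ a row that gives the longest step. The second stage is thus a tie-breaking rule. Their error bound worsens as $\mathcal R_k$ grows, and their comparison with the bounds of \cite{BW1,BW2} assumes $|\mathcal R_k|=1$. They also suggest that a random choice from $\mathcal R_k$ may be slightly worse \cite[Remark 3.2]{LZ}. This raises a question that seems not to have been studied: \emph{can ties persist for a typical right-hand side, and can the way they are broken change the rate of convergence?}

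For Gaussian matrices the answer is no (Remark \ref{rem:noties}). We show that it is yes for the incidence matrix of the complete graph with columns scaled by vertex weights. Let $\kappa$ be the ratio of the largest weight to the smallest. In exact arithmetic we prove the following.
\begin{itemize}
\item For almost every $b$, unless the method terminates, asymptotically at least half of its iterations meet a tie (Theorem \ref{thm:ties}).
\item Uniformly random tie-breaking improves the standard bound of $O(n\kappa)$ iterations per digit to an expected $O(n\kappa^{1/2})$ for every $b$, and to $O(n)$ if the weights lie on two scales (Theorem \ref{thm:rand2}). For generic weights and almost every $b$, the exponent drops to $1/3$ (Theorem \ref{thm:rand3}).
\item For even $n$, generic weights and almost every $b$, the GK rule asymptotically achieves the first two of these improvements (Theorem \ref{thm:even}). For every odd $n\ge5$ there are two-scale weights for which it needs $\Omega(n\kappa)$ iterations per digit on a set of $b$ of positive measure, and for almost every $b$ if $n=5$ (Theorem \ref{thm:odd}).
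\end{itemize}
By the last result, no analysis that allows arbitrary tie-breaking can give our upper bounds. It also shows that the randomized variant set aside in \cite{LZ} can be faster than the GK method by an unbounded factor.

It is well known that Kaczmarz steps on an incidence matrix are pairwise averages; see Loizou and Richt\'arik \cite{LR}. \"Ustebay et al.\ \cite{GGE} analyzed a locally greedy averaging method with equal weights. Repeated averaging of the two most distant points, again with equal weights, was the subject of a question of McKay, and Moulton \cite{Moulton} announced sharp bounds for the decay of the diameter. For equal weights our tied rows are equivalent by symmetry, so the choice among them does not matter. Shi et al.\ \cite{Shi} showed that a schedule of equal-weight averages reaching exact consensus from all data exists if and only if $n$ is a power of two; see also \cite{CC}. As a by-product we show that, for such $n$, the greedy rule itself terminates for almost every $b$ (Theorem \ref{thm:term}).

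Section \ref{sec2} fixes the notation and describes the systems. Section \ref{sec3} studies the sets $\mathcal R_k$, Section \ref{sec4} proves the convergence results, and Section \ref{sec5} compares the rules.

\section{Notation and preliminaries}\label{sec2}
We write $z^{(i)}$ for an entry of a vector and $A^{(i)}$ for a row of $A$. Throughout, $x_0=0$, $x_\star=A^\dag b$, $r_k=b-Ax_k$, and
$$\Delta_k=\|r_k\|_\infty,\qquad \IT(\delta)=\min\{k:\Delta_k\le\delta\Delta_0\}\quad(0<\delta<1).$$
By the number of iterations per digit we mean $\IT(\delta)/\ln(1/\delta)$ for small $\delta$. ``Almost every $b$'' refers to Lebesgue measure on the range of $A$.

Algorithm \ref{alg} lists three tie-breaking rules. Rule GK gives the method of \cite{LZ}, and rule D is the randomized variant in \cite[Remark 3.2]{LZ}. Rule U selects a row without using any row norm.

\begin{algorithm}
\caption{The maximal residual method with three tie-breaking rules}\label{alg}
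\begin{algorithmic}
\FOR{$k=0,1,2,\ldots$, as long as $r_k\ne0$,}
\STATE Form $\mathcal R_k=\{i:|r_k^{(i)}|=\Delta_k\}$.
\STATE Choose $i_k\in\mathcal R_k$
\STATE \quad (GK) so as to maximize $|r_k^{(i)}|^2/\|A^{(i)}\|_2^2$, or
\STATE \quad (D) with probability proportional to $|r_k^{(i)}|^2/\|A^{(i)}\|_2^2$, or
\STATE \quad (U) uniformly at random.
\STATE Set $x_{k+1}=x_k+r_k^{(i_k)}(A^{(i_k)})^T/\|A^{(i_k)}\|_2^2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:noties}
Suppose that no two rows are orthogonal and that no vector $A^{(i)}\pm A^{(j)}$ with $i\ne j$ is a multiple of a row. This holds almost surely for Gaussian matrices with $m,n\ge2$. By induction, every product of Kaczmarz projections maps the row space onto its subspace orthogonal to the last row used. After a fixed sequence of rows, a tie therefore confines $x_\star$ to finitely many proper subspaces. Hence, for almost every $b$, $|\mathcal R_k|=1$ for all $k$.
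\end{remark}

From now on $n\ge3$, and $w_1,\ldots,w_n$ are positive weights with $\kappa=w_{\max}/w_{\min}$. The matrix $A$ has the $m=n(n-1)/2$ rows
$$A^{(ij)}=w_i^{-1/2}e_i^T-w_j^{-1/2}e_j^T,\qquad 1\le i<j\le n.$$
We call $w$ \emph{generic} if its entries are distinct and $w_iw_j\ne w_{i'}w_{j'}$ for any four distinct indices. This excludes only a null set of weights.

Call $y_k^{(i)}=w_i^{-1/2}(x_k-x_\star)^{(i)}$ the \emph{value} of the index $i$. The null space of $A$ is spanned by $(\sqrt{w_1},\ldots,\sqrt{w_n})^T$, so
$$\sum_iw_iy_k^{(i)}=0,\qquad \|x_k-x_\star\|_2^2=\sum_iw_i(y_k^{(i)})^2,\qquad |r_k^{(ij)}|=|y_k^{(i)}-y_k^{(j)}|.$$
The map $b\mapsto y_0$ is a linear isomorphism from the range of $A$ onto the vectors of zero weighted mean. An iteration with row $(ij)$ is said to \emph{use} $i$ and $j$. It replaces both values by $(w_iy_k^{(i)}+w_jy_k^{(j)})/(w_i+w_j)$, and
\begin{equation}\label{dec}
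\|x_{k+1}-x_\star\|_2^2=\|x_k-x_\star\|_2^2-h_{ij}\Delta_k^2,\qquad h_{ij}=\frac1{\|A^{(ij)}\|_2^2}=\frac{w_iw_j}{w_i+w_j}.
\end{equation}
In particular, the intervals $[\min y_k,\max y_k]$ are nested and have lengths $\Delta_k$.

A \emph{cluster} is a maximal set of indices with a common value. The \emph{top} and \emph{bottom} clusters have the largest and smallest value, and both are called \emph{extreme}. The set $\mathcal R_k$ consists of the rows joining the top cluster to the bottom cluster. Since $h_{ij}$ increases with each weight, the GK rule uses a heaviest member of each.

The weighted mean minimizes the weighted sum of squared deviations, and $h_{ij}\ge w_{\min}/2$. Together with \eqref{dec}, this gives
\begin{equation}\label{equiv}
\tfrac12w_{\min}\Delta_k^2\le\|x_k-x_\star\|_2^2\le\tfrac14nw_{\max}\Delta_k^2,
\end{equation}
and, for every tie-breaking rule,
\begin{equation}\label{base}
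\|x_{k+1}-x_\star\|_2^2\le\Big(1-\frac2{n\kappa}\Big)\|x_k-x_\star\|_2^2.
\end{equation}
This is the standard one-step estimate \cite[Section 4.1]{Nutini} applied to our matrix. It gives $O(n\kappa)$ iterations per digit and shows that $y_k\to0$.

\section{Ties in the greedy Kaczmarz method}\label{sec3}
The results of this section hold for every tie-breaking rule. Suppose that the extreme clusters have sizes $p\ge q$. New values lie strictly between the extreme values, so each of the next $q$ iterations uses one remaining member of each cluster. We call these $q$ iterations a \emph{round}. If $p>q$, the $p-q$ unused members form the \emph{remainder}, which is an extreme cluster of the next round. The iterations split into consecutive rounds, and $\Delta_k$ is constant within a round.

\begin{lemma}\label{lem:parity}
Suppose that no entry of $y_0$ is zero and that the method does not terminate. At the start of every sufficiently late round, the following holds. If $n$ is even, all clusters have even size. If $n$ is odd, exactly one cluster has odd size, and it is extreme.
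\end{lemma}
\begin{proof}
Indices arrive at a new value two at a time, which does not change the parity of the number of indices with that value. So only the two extreme clusters matter. If their sizes have equal parity, the round leaves an even or empty remainder. Otherwise it replaces the odd cluster by an odd remainder, which is extreme.

Hence every odd cluster is either the remainder of the preceding round, or was odd at the start and has not yet taken part in a round. A cluster of the second kind has a fixed nonzero value. Since $y_k\to0$, it eventually takes part in a round. From some time on there is therefore at most one odd cluster, and it is extreme. The parity of $n$ decides whether there is one.
\end{proof}

\begin{theorem}\label{thm:ties}
For all weights and almost every $b$, either the method terminates or the following holds for all large $k$. If $n$ is odd, then $|\mathcal R_k|\ge2$. If $n$ is even, then $\max\{|\mathcal R_k|,|\mathcal R_{k+1}|\}\ge2$.
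\end{theorem}
\begin{proof}
Lemma \ref{lem:parity} applies for almost every $b$. In a round with sizes $p\ge q$, the tie sets have sizes $(p-s)(q-s)$ for $s=0,\ldots,q-1$. This equals one only if $p=q$ and $s=q-1$. In late rounds, $p\ne q$ if $n$ is odd, and $q\ge2$ if $n$ is even.
\end{proof}

The averaging process commutes with adding a constant to all values. In statements about almost every $b$ we may therefore let $y_0$ range over $\mathbb R^n$. We call a cluster of size one a \emph{single} and a cluster of size two a \emph{pair}.

\begin{lemma}\label{lem:forms}
Let $w$ be generic or constant. Outside one null set of $y_0$, the following holds at the start of every round, however ties have been broken.
\begin{enumerate}
\item[(a)] The values of the clusters are given by linearly independent linear forms in $y_0$, which depend only on the rows chosen so far.
\item[(b)] If $w$ is generic, every cluster is a single or a pair, and the members of a pair were last used together. A single either has never been used or is the remainder of the preceding round. In particular, the method does not terminate.
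\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on the rounds, starting from $n$ distinct values. Let $u$ and $v$ be the forms of the extreme clusters. We claim that the round replaces them by at most two forms $\theta u+(1-\theta)v$, with different values of $\theta$.

For constant $w$, these values are $1/2$ and, if there is a remainder, $0$ or $1$. For generic $w$, two singles give one pair. A single and a pair give a pair with $0<\theta<1$ and a single remainder with $\theta\in\{0,1\}$. Two pairs $\{i,i'\}$ and $\{j,j'\}$ give, say, $\{i,j\}$ and $\{i',j'\}$. Their parameters $w_i/(w_i+w_j)$ and $w_{i'}/(w_{i'}+w_{j'})$ differ because $w_iw_{j'}\ne w_{i'}w_j$.

So the forms remain independent. We discard the hyperplanes on which two of them agree, so that no further clusters merge. There are only countably many finite sequences of rows, and hence the discarded set is null.
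\end{proof}

For equal weights, a round changes the sizes $(p,q)$ to $(p-q,2q)$. This is the move of the classical pouring puzzle \cite{Pouring}, and, as in that puzzle, parity can be applied repeatedly.

\begin{theorem}\label{thm:term}
Let $w$ be constant. If $n$ is a power of two, the method terminates for almost every $b$. Otherwise it terminates only for a null set of $b$.
\end{theorem}
\begin{proof}
If $n$ is not a power of two, then for almost all data no finite sequence of pairwise averages makes all values equal \cite[Theorem 1(ii)]{Shi}.

Let $n$ be a power of two. The mean of $y_0$ is a combination, with positive coefficients, of the forms in Lemma \ref{lem:forms}(a). Hence, for almost every $b$, no cluster has value zero at the start of any round. Suppose that the method does not terminate for such a $b$, and that $2^s<n$ divides all cluster sizes at the start of some round. Later rounds preserve this property, and the number of indices that each of them moves to a new value is divisible by $2^{s+1}$. The proof of Lemma \ref{lem:parity} thus applies to the sizes divided by $2^s$. As $n/2^s$ is even, all sizes eventually become divisible by $2^{s+1}$. By induction there is eventually only one cluster, a contradiction.
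\end{proof}

\section{Convergence of the tie-breaking rules}\label{sec4}
For $g=2,3$, divide the indices by thresholds on the weights into at most $g$ \emph{classes}. Let $\tau_g$ be the least number for which this can be done so that weights in the same class differ by a factor of at most $\tau_g$. Geometrically spaced thresholds give
$$\tau_2\le\kappa^{1/2},\qquad\tau_3\le\kappa^{1/3}.$$
We say that the weights lie on two scales if $\tau_2=O(1)$.

Fix such a division and put $\tau=\tau_g$. A row, or an iteration, is \emph{balanced} if its two indices are in the same class. The \emph{phase} starting at iteration $k_0$ consists of all iterations $k\ge k_0$ with $\Delta_k>\frac\tau{1+\tau}\Delta_{k_0}$. Phases are finite by \eqref{base}. Since $\ln(1+1/\tau)\ge1/(1+\tau)$, a run of
$$J(\tau,\delta)=\lceil(1+\tau)\ln(1/\delta)\rceil$$
consecutive phases reduces $\Delta_k$ by at least the factor $\delta$. It remains to bound the length of a phase.

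\begin{lemma}\label{lem:phase}
The indices used in a balanced iteration do not belong to an extreme cluster at any later iteration of the same phase. Hence a phase contains at most $n/2$ balanced iterations.
\end{lemma}
\begin{proof}
If iteration $k$ is balanced, the new value is within $\frac\tau{1+\tau}\Delta_k$ of both $\min y_k$ and $\max y_k$. When this value is extreme at a later time $k'$, nestedness gives $\Delta_{k'}\le\frac\tau{1+\tau}\Delta_k$, so the phase has ended.
\end{proof}

An unbalanced iteration may make very little progress. It does, however, give the same value to two indices of different classes. When that value becomes extreme, the resulting tie offers a choice of class. Random tie-breaking takes advantage of this.

\begin{theorem}\label{thm:rand2}
For all weights, every $b$ in the range of $A$ and $0<\delta<1$,
$$\mathbb E\,\IT(\delta)\le\tfrac52\,n\,J(\tau_2,\delta)\ \text{ for rule U},\qquad \mathbb E\,\IT(\delta)\le\big(\tau_2+\tfrac52\big)\,n\,J(\tau_2,\delta)\ \text{ for rule D}.$$
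\end{theorem}
\begin{proof}
Take $g=2$, call the classes heavy and light, and condition on the state at the start of a phase. Two indices used together in the phase form a \emph{couple} until one of them is used again, which \emph{breaks} the couple. Let $N_s$ be the number of iterations of the phase that break exactly $s$ couples, $s=0,1,2$. Every iteration creates one couple, and couples are disjoint, so $N_0-N_2\le n/2$. The length $N$ of the phase therefore satisfies
\begin{equation}\label{count}
N=N_0+N_1+N_2\le\frac n2+2(N_1+N_2).
\end{equation}

Consider an iteration of the phase. The members of a couple lie in the same cluster. If that cluster is extreme, then one member is heavy and one is light, by Lemma \ref{lem:phase}. Partition the rows of $\mathcal R_k$ that would break a couple into sets of two, as follows. If the top index of a row is in a couple, exchange it for its partner to get the other row of the set. Otherwise exchange the bottom index for its partner. Each set has the form $\{(ij),(i'j)\}$ with $i$ heavy and $i'$ light, so exactly one of its two rows is balanced.

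Under rule U, the balanced row has the share $\pi=1/2$ of the probability of the set. Under rule D, the probabilities are proportional to $h_{ij}$ and $h_{i'j}$. If $j$ is heavy, then $h_{ij}\ge h_{i'j}$. If $j$ is light, then
$$h_{i'j}\ge\frac{w_j}{1+\tau}\ge\frac{h_{ij}}{1+\tau}.$$
In both cases the share of the balanced row is at least $\pi=1/(\tau+2)$.

Summing over the iterations and using Lemma \ref{lem:phase}, we obtain $\pi\,\mathbb E(N_1+N_2)\le n/2$. By \eqref{count}, $\mathbb EN\le n/2+n/\pi$. Adding this bound over $J(\tau_2,\delta)$ phases proves the theorem.
\end{proof}

\begin{remark}
The proof applies with $\pi=1$ to any rule that takes a balanced row whenever $\mathcal R_k$ contains one. So randomness serves only to avoid knowing the classes. The factor $n$ is necessary: if $y_0$ takes two values, $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ times, then $\IT(\delta)\ge\lfloor n/2\rfloor$.
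\end{remark}

For generic data, rule U can handle a third class.

\begin{theorem}\label{thm:rand3}
Let $w$ be generic. For almost every $b$ and all $0<\delta<1$, rule U satisfies $\mathbb E\,\IT(\delta)\le96\,n\,J(\tau_3,\delta)$.
\end{theorem}
\begin{proof}
Take $g=3$. Phases consist of whole rounds, and by Lemma \ref{lem:forms}(b) a round has at most two iterations. Fix a phase. Call a round \emph{productive} if it uses an index for the first time in the phase, or contains a balanced iteration, or is the last round of the phase. There are at most $n+n/2+1\le2n$ productive rounds.

We claim that, given the state at the start of any round of the phase, this round or one of the next two is productive with probability at least $1/8$. There are four cases.

(i) An extreme cluster contains an index not yet used in the phase. By Lemma \ref{lem:forms}(b), no member of that cluster has been used in the phase, so the round is productive. This case includes every round between two singles. In the remaining cases, every extreme pair was formed in the phase, and so has members of two different classes by Lemma \ref{lem:phase}.

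(ii) The two extreme clusters have a class in common. The two indices of that class are averaged together with probability $1/2$, and then the round is productive. As there are only three classes, this case includes all remaining rounds between two pairs.

(iii) A single of the lightest class faces a pair from the other two classes. Say that the single is on top. Whichever member of the pair is used, the new value lies in the lower half of $[\min y_k,\max y_k]$. If no other cluster lies above the midpoint, then $\Delta_k$ is at least halved and the phase ends. Otherwise the next top cluster $C$ is the same for both choices. If the phase ends, or if $C$ contains an index not yet used in the phase, we are done. If not, then $C$ is a pair with two different classes, by Lemmas \ref{lem:forms}(b) and \ref{lem:phase}. One of these classes is not the lightest, and the remainder has that class with probability $1/2$. Case (ii) then applies to the next round. So one of the two rounds is productive with probability at least $1/4$.

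(iv) A single that is not of the lightest class faces a pair from the other two classes. With probability $1/2$ the remainder is of the lightest class. Then either the phase ends or the next round is in one of the cases (i)--(iii).

This proves the claim. The expected waiting time for a productive round is thus at most $24$ rounds, and a phase has at most $24\cdot2n\cdot2=96n$ iterations in expectation.
\end{proof}

We turn to the GK rule. When two pairs meet, it averages the heavier members and then the lighter ones. For two classes this is the right choice.

\begin{theorem}\label{thm:even}
Let $n$ be even and $w$ generic. For almost every $b$ there is $k_0=k_0(w,b)$ such that the GK method satisfies
$$\IT(\delta)\le k_0+\tfrac32\,n\,J(\tau_2,\delta)\qquad\text{for all }0<\delta<1.$$
\end{theorem}
\begin{proof}
By Lemmas \ref{lem:parity} and \ref{lem:forms}, all clusters are pairs at the start of every round from some iteration $k_0$ on. Take $g=2$ and start the phases at $k_0$. At most $n/2$ rounds of a phase, that is, $n$ iterations, involve a pair that existed when the phase began. In any other round, both pairs have one heavy and one light member, by Lemma \ref{lem:phase}. The GK rule makes both iterations of such a round balanced. By the same lemma, these rounds contribute at most $n/2$ iterations.
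\end{proof}

For odd $n$, eventually a single takes part in every iteration. The GK rule leaves the lighter member of a pair as the next single, and this can keep the heavy indices from ever meeting. The next lemma provides starting points for such runs.

\begin{lemma}\label{lem:entry}
Fix $p=\lfloor n/2\rfloor$ disjoint sets $\{i_s,j_s\}$ of indices. Let $z$ have zero weighted mean and be constant on each of these sets. For every neighborhood of $z$ there is a nonempty open set of $b$ for which the first $p$ iterations average exactly these sets and $y_p$ lies in that neighborhood.
\end{lemma}
\begin{proof}
Obtain $y_0$ from $z$ by adding $M_s/w_{i_s}$ to entry $i_s$ and subtracting $M_s/w_{j_s}$ from entry $j_s$. Choose $M_p,M_{p-1},\ldots,M_1$, in this order, large enough that $i_s$ is the unique top index and $j_s$ the unique bottom index in the $s$th iteration. Then $y_p=z$. These strict inequalities survive small perturbations of $y_0$.
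\end{proof}

\begin{theorem}\label{thm:odd}
Let $n=2p+1\ge5$ and $W\ge32$. Let $w$ be generic, with $p$ heavy weights in $[W,2W]$ and $p+1$ light weights in $[1/2,1]$. Then the GK method satisfies
\begin{equation}\label{lower}
\liminf_{\delta\to0}\frac{\IT(\delta)}{\ln(1/\delta)}\ge\frac{nW}{15}\ge\frac{n\kappa}{60}
\end{equation}
for all $b$ in a set of positive measure. If $n=5$, then \eqref{lower} holds for almost every $b$.
\end{theorem}
\begin{proof}
We exclude the null set of Lemma \ref{lem:forms}. Since $\kappa\le4W$, it suffices to find $c>0$ with
\begin{equation}\label{goal}
\Delta_k\ge c\,e^{-15k/(nW)}\qquad\text{for all }k.
\end{equation}
Call a state \emph{trapped} if it consists of an extreme light single and $p$ pairs, each with one heavy and one light member. In a trapped state the GK rule averages the single with the heavy member of the opposite extreme pair, which moves by at most $\Delta_k/W$. The light member of that pair becomes the new single. So the next state is trapped as well.

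\emph{Step 1: a set of positive measure.} Let $q=\lfloor p/2\rfloor$, so that $n\le7q$. Split the heavy indices into sets $H_+$ and $H_-$, each of size between $q$ and $2q$. Write $u=\max y_k$ and $l=-\min y_k$, and consider trapped states with
\begin{equation}\label{inv}
y_k^{(i)}\ge\tfrac34u\quad(i\in H_+),\qquad y_k^{(i)}\le-\tfrac34l\quad(i\in H_-).
\end{equation}

To reach such a state, join each heavy index to its own light index. Define $z$ by giving the value $1$ to the indices in $H_+$ and their partners, and the value $9/8$ to the remaining light index. Give the indices in $H_-$ and their partners the common negative value that makes the weighted mean zero. Then \eqref{inv} holds strictly at $z$. By Lemma \ref{lem:entry}, $y_p$ is trapped and satisfies \eqref{inv} for almost every $b$ in a nonempty open set.

We show that \eqref{inv} persists. The indices with positive values have total weight at most $2q(2W+1)+1\le5qW$. Since the weighted mean is zero, $\frac34qWl\le5qWu$. Hence $\Delta_k=u+l\le8u$, and likewise $\Delta_k\le8l$. Suppose that the single is at the bottom; the other case is symmetric. The heavy index used then lies in $H_+$, and its new value is at least $u-8u/W\ge\frac34u$. The other heavy values do not change, and $u$ and $l$ do not increase. So \eqref{inv} holds for all $k\ge p$.

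It follows that
$$\|x_k-x_\star\|_2^2\ge\tfrac9{16}qW(u^2+l^2)\ge\tfrac9{32}qW\Delta_k^2.$$
Each of these iterations uses a light index, so $h_{ij}\le1$. By \eqref{dec} and $nW\ge160$,
$$\frac{\|x_{k+1}-x_\star\|_2^2}{\|x_k-x_\star\|_2^2}\ge1-\frac{32}{9qW}\ge1-\frac{25}{nW}\ge e^{-30/(nW)}\qquad(k\ge p).$$
Together with \eqref{equiv}, this gives \eqref{goal}.

\emph{Step 2: reduction to one variable for $n=5$.} By Lemmas \ref{lem:parity} and \ref{lem:forms}, for almost every $b$ the state eventually consists of an extreme single, an extreme pair and an inner pair. Its \emph{type} records which indices are in which of the three clusters, so there are finitely many types. Rescale the values affinely so that the extreme pair is at $0$, the single is at $1$, and the inner pair is at $\xi\in(0,1)$. For a fixed sequence of earlier rows, $\xi$ is a ratio of two independent linear forms in $y_0$, by Lemma \ref{lem:forms}(a). Hence a null set of $\xi$ is met only by a null set of $b$.

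Let $i$ be the single and $j$ the heavier member of the extreme pair. The iteration puts a new pair at $\theta=w_i/(w_i+w_j)$ and leaves the new single at $0$. There are two branches.
\begin{itemize}
\item If $\xi<\theta$, the new pair is extreme. Then $\xi'=1-\xi/\theta$ and $|d\xi/d\xi'|=\theta$.
\item If $\xi>\theta$, the old inner pair becomes extreme. Then $\xi'=1-\theta/\xi$, $|d\xi/d\xi'|=\xi^2/\theta$, and $\Delta_{k+1}=\xi\Delta_k$.
\end{itemize}
The type determines $\theta$ and, on each branch, the next type. If $i$ is light and $j$ is heavy, then $\theta\le1/W$. If both are light or both are heavy, then $1/3\le\theta\le2/3$.

\emph{Step 3: almost every run becomes trapped.} With H for heavy and L for light, the types that are not trapped are of four kinds:
\begin{center}
\begin{tabular}{cccccc}
\toprule
kind&single&extreme pair&inner pair&next, if $\xi<\theta$&next, if $\xi>\theta$\\
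\midrule
1&L&HH&LL&3&4\\
2&L&LL&HH&2&1\\
3&H&HL&LL&1&2\\
4&H&LL&HL&trapped&trapped\\
\bottomrule
\end{tabular}
\end{center}
For each type, consider the set of $\xi$ whose run never has $\xi=\theta$ and is never trapped. Let $\mu_a$ be the largest measure of these sets over the types of kind $a$. Then $\mu_4=0$, and the derivatives in Step 2 give
$$\mu_1\le\frac{\mu_3}W,\qquad\mu_2\le\frac23\mu_2+3\mu_1,\qquad\mu_3\le\frac23\mu_1+3\mu_2.$$
Thus $\mu_2\le9\mu_1$ and $\mu_3\le28\mu_1$, so $\mu_1\le28\mu_1/W$. Since $W\ge32$, all the $\mu_a$ vanish.

\emph{Step 4: almost every trapped run is slow.} In a trapped state $\theta\le1/W$. Let $\mu$ be the largest measure, over the trapped types, of the set of $\xi$ whose run stays in $(0,1/2)$ forever. On the second branch, $\xi'<1/2$ implies $\xi<2\theta$, and hence $|d\xi/d\xi'|\le4\theta$. So $\mu\le5\mu/W$, which forces $\mu=0$.

Almost every run therefore reaches a trapped state with $\xi\ge1/2$. Such a state takes the second branch, and $\xi'\ge1-2/W\ge1/2$. Consequently
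$$\Delta_{k+1}\ge(1-2/W)\Delta_k\ge e^{-3/W}\Delta_k$$
for all large $k$. This gives \eqref{goal} for $n=5$.
\end{proof}

\begin{remark}\label{rem:six}
The exponent $1/2$ that Theorem \ref{thm:even} gives for $\kappa$ is sharp when $n=6$. Let $W\ge32$, and take generic weights with two heavy entries in $[W,2W]$, three medium entries in $[1/2,1]$, and one entry in $[\frac1{20W},\frac1{10W}]$. Consider the states which, after rescaling, have heavy--medium pairs at $0$ and at $\xi\in(1/2,1)$, and the third pair at $1$. By Lemma \ref{lem:entry}, a nonempty open set of $b$ reaches such a state.

A GK round puts a heavy--medium pair at some $\theta\in[\frac1{4W+1},\frac1W]$, and the pair containing the lightest index at some $\theta'<\frac1{5W}<\theta$. The new state has the same form, with $\xi'=(\xi-\theta)/(\xi-\theta')\ge1-2/W$. Every later round multiplies $\Delta_k$ by $\xi-\theta'\ge1-3/W$. As $\kappa\le40W^2$, the GK method asymptotically needs at least $W/2\ge\kappa^{1/2}/13$ iterations per digit. Here $\tau_3\le2$, so for almost every $b$ rule U needs $O(1)$ in expectation, by Theorem \ref{thm:rand3}.
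\end{remark}

\section{Comparison of the rules}\label{sec5}
Table \ref{tab} collects the bounds. The weights of Theorem \ref{thm:odd} have $\tau_2\le2$. On these systems, rules U and D asymptotically need at most $7.5n$ and $13.5n$ iterations per digit in expectation. For the right-hand sides of that theorem, the GK method needs at least $nW/15$. All three rules take a row of maximal residual in every iteration, and yet the speed-up is unbounded as $W\to\infty$.

\begin{table}[htbp]
\centering\small
\caption{Iterations per digit as $\delta\to0$, in expectation for rules U and D. Recall that $\tau_2\le\kappa^{1/2}$ and $\tau_3\le\kappa^{1/3}$.}\label{tab}
\begin{tabular}{llll}
\toprule
rule&weights&right-hand sides&bound\\
\midrule
any&all&all&$O(n\kappa)$\\
D&all&all&$O(n\tau_2^2)$\\
U&all&all&$O(n\tau_2)$\\
U&generic&almost all&$O(n\tau_3)$\\
GK, even $n$&generic&almost all&$O(n\tau_2)$\\
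GK, $n=6$&as in Remark \ref{rem:six}&an open set&$\Omega(\kappa^{1/2})$\\
GK, odd $n\ge5$&as in Theorem \ref{thm:odd}&positive measure&$\Omega(n\kappa)$\\
GK, $n=5$&as in Theorem \ref{thm:odd}&almost all&$\Omega(\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

Two other obvious deterministic rules can also be slow. If the weights are listed in decreasing order and the rows lexicographically, then taking the first tied row is the GK rule, so Theorem \ref{thm:odd} applies to it. Taking the shortest step fails already for $w=(W,W,1)$ with $W$ large. Unless the first iteration solves the system, every later iteration averages a single $i$ with a member $j$ of a pair and multiplies $\Delta_k$ by $w_i/(w_i+w_j)$. This factor is at most $1/2$ for the GK rule. For the shortest step it equals $W/(W+1)$ from the third iteration on.

The maximal distance rule, which is the method of \cite{BW2} with relaxation parameter one, needs $O(n)$ iterations per digit for all weights. Indeed, if $w_1=w_{\max}$, then $h_{1i}\ge w_i/2$ and
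$$\|x_k-x_\star\|_2^2\le\sum_{i>1}w_i\big(y_k^{(i)}-y_k^{(1)}\big)^2\le2(n-1)\max_{i>1}h_{1i}\,|r_k^{(1i)}|^2.$$
That rule uses all row norms, and a purpose of \cite{LZ} was to obtain similar iteration counts without them. For two-scale weights, rule U attains the same $O(n)$ bound for every $n$, while the GK rule does not.

We do not know whether, for fixed $n$, rule U has a bound independent of the weights, or whether \eqref{lower} holds for almost every $b$ when $n\ge7$. Our proofs also use the completeness of the graph. They do not cover the test matrices ch7-8-b1 and ch8-8-b1 of \cite{LZ}, which are incidence matrices of dense but incomplete graphs.

\end{document}
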